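\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wQ}{\widetilde{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[Optimal sets of small asymmetry]{Optimal sets of small asymmetry for the quantitative isoperimetric inequality in dimensions three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Along planar sets converging to a disk, the least possible limit of the ratio between the isoperimetric deficit and the squared Fraenkel asymmetry is Hall's constant $\pi/(8(4-\pi))$. We compute the corresponding constants in $\R^3$ and $\R^4$, and we show that the barycentric asymmetry gives the same values when the diameters stay bounded. Moreover, in these two dimensions we identify the unique set of least deficit for each sufficiently small value of the asymmetry. In $\R^3$ it is bounded by two spherical caps and a piece of unduloid. In $\R^4$ it is invariant under $O(2)\times O(2)$ and it is not a body of revolution. The main step is a sharp $L^1$ Poincar\'e inequality on $\Sp^2$ and $\Sp^3$.
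\end{abstract}
\maketitle

\section{Introduction}

A quantitative isoperimetric inequality bounds the distance of a set $E\subset\R^n$ from a ball by means of its deficit
$$
\delta(E)=\frac{P(E)-P(B_E)}{P(B_E)} .
$$
Here $P$ is the De Giorgi perimeter and $B_E$ is the ball centered at the origin with $|B_E|=|E|$. Two distances are in common use, the Fraenkel asymmetry and the barycentric asymmetry:
$$
\lambda(E)=\min_{y\in\R^n}\frac{|E\Delta (y+B_E)|}{|E|},\qquad
\lambda_0(E)=\frac{|E\Delta (x_E+B_E)|}{|E|},
$$
where $x_E$ is the barycenter of $E$. Fusco, Maggi and Pratelli \cite{FMP} proved that $\delta\ge c(n)\lambda^2$; see also \cite{FiMP,CL12}. The inequality $\delta\ge c\lambda_0^2$ is false in general. It holds for convex sets (Fuglede \cite{Fu93}), for connected planar sets (Bianchini, Croce and Henrot \cite{BCH23}), and for sets of given volume and bounded diameter (Gambicchia and Pratelli \cite{GP}).

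It is natural to ask for the best constants and the optimal sets. A central case is that of sets converging to a ball, where $\delta/\lambda^2$ and $\delta/\lambda_0^2$ are indeterminate. Hall \cite{H} conjectured that in the plane
\begin{equation}\label{hall}
\delta(E)\ge\frac{\pi}{8(4-\pi)}\,\lambda(E)^2+o(\lambda(E)^2),
\end{equation}
with an optimal constant. This was shown for convex sets in \cite{HHW,HH}, and in general by Cicalese and Leonardi \cite{CL12}. The convex planar sets of least deficit with a given small Fraenkel asymmetry are ovals made of four circular arcs \cite{Ca,AFN}, and these ovals determine the optimal expansion \eqref{hall} to every order \cite{CL13}. Sequences converging to the disk are also the main difficulty in the existence proofs for optimal sets in \cite{BCH17,BCH23,GPT}. The same is true of the recent work of Croce and Henrot \cite{CH25} on $\delta/\lambda_0^2$ under a diameter constraint, which is our starting point.

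The results of the last paragraph are all planar. To our knowledge, neither the analogue of Hall's constant nor the analogue of the ovals has been determined in any dimension $n\ge3$. We determine both for $n=3$ and $n=4$. Let $t_3=0.5643\ldots$ be the root in $(0,1)$ of $(1+t)\artanh t=1$, and set
\begin{equation}\label{qn}
q_3=(1-t_3)^2,\qquad q_4=\frac{\Gamma(1/4)^4}{36\pi^2}-\frac13,\qquad c_n=\frac1{2n^2q_n}.
\end{equation}
Thus $q_3=0.1897\ldots$, $q_4=0.15298\ldots$, $c_3=0.2927\ldots$ and $c_4=0.2042\ldots$ We write $B$ for the unit ball. Our main result is the following.

\begin{theo}\label{main}
Let $n\in\{3,4\}$. There exist $\alpha_0>0$ and, for each $0<\alpha\le\alpha_0$, a convex body $K_\alpha\subset\R^n$ of class $C^{1,1}$, with $|K_\alpha|=|B|$ and $\lambda(K_\alpha)=\lambda_0(K_\alpha)=\alpha$, having the following properties.
\begin{enumerate}
\item If $|E|=|B|$ and $\lambda(E)\ge\alpha$, then $\delta(E)\ge\delta(K_\alpha)$. Equality holds only if $E=K_\alpha$ up to an isometry and a null set.
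\item The same conclusions hold if $|E|=|B|$, $\lambda_0(E)\ge\alpha$ and $\diam E\le\alpha_0/\alpha$.
\item $\delta(K_\alpha)/\alpha^2\to c_n$ as $\alpha\to0$.
\item If $n=3$, then $K_\alpha$ is a centrally symmetric, prolate body of revolution. Its boundary consists of two spherical caps and a piece of unduloid.
\item If $n=4$, then $K_\alpha$ is invariant under $O(2)\times O(2)$ and is not a body of revolution about any line. Its boundary consists of two pieces of constant mean curvature, joined along a torus.
\end{enumerate}
\end{theo}

In particular, $\delta\ge c_n\lambda^2+o(\lambda^2)$ for all sets in $\R^3$ and $\R^4$, and $\delta\ge c_n\lambda_0^2+o(\lambda_0^2)$ for sets of volume $|B|$ and diameter at most a fixed $D>2$. In both statements $c_n$ is optimal. Property (5) may be unexpected, since the proofs in \cite{H,FMP} proceed by reduction to axially symmetric sets.

Since Fuglede's work \cite{Fu89,Fu93} it is known that, near the ball, the deficit is governed by the quadratic form
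$$
\D(v)=\int_{\Sp^{n-1}}\big(|\nabla v|^2-(n-1)v^2\big)\,d\sigma ,
$$
where $\sigma$ is the uniform probability measure. The constraints on the volume and the barycenter lead to the space $\W$ of functions in $H^1(\Sp^{n-1})$ orthogonal to $1,x_1,\dots,x_n$. Theorem \ref{main} rests on the next inequality.

\begin{theo}\label{sphere}
Let $n\in\{3,4\}$. For every $v\in\W$,
$$
\Big(\int_{\Sp^{n-1}}|v|\,d\sigma\Big)^2\le q_n\,\D(v).
$$
Equality holds if and only if $v$ is, up to an isometry of the sphere, a multiple of the function $u$ given by \eqref{u3} for $n=3$ and by \eqref{u4} for $n=4$.
\end{theo}

The closest earlier result is the case $n=2$, where the constant is $(4-\pi)/\pi$. Croce and Henrot \cite{CH21} treated it by integrating the Euler equation on each nodal interval, a method which is one-dimensional. Spherical rearrangement does not apply either, because it destroys the orthogonality to linear functions.

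We work with the dual problem, whose planar form appears in \cite{BCH23}: a quadratic form is maximized over the functions bounded by $1$. The difference of two maximizers can be multiplied by arbitrary signs to produce competitors. With random signs, this shows that a maximizer is even in each variable, in suitable coordinates. The first of our two choices of signs is the hyperplane rounding known from Grothendieck's identity and from \cite{GW}. A positivity argument, related to polarization \cite{BS}, then shows that a maximizer changes sign at most once along each meridian. What remains is an estimate on harmonics of degree two and an inequality in one variable.

Section \ref{sec-prel} introduces the dual problem and the function $u$. Section \ref{sec-sym} establishes the symmetries of the maximizers. Theorem \ref{sphere} is proved in Section \ref{sec-ineq}, and Theorem \ref{main} in Section \ref{sec-sets}. Some open questions are listed at the end.

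\section{Preliminaries}\label{sec-prel}

From now on $n\in\{3,4\}$. Integrals without a domain, the scalar product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_1$ refer to $(\Sp^{n-1},\sigma)$. A function is \emph{unconditional} if it is even in each variable. Let $\Pi_k$ be the projection on the spherical harmonics of degree $k$, and put
$$
\gamma_k=\frac1{(k-1)(k+n-1)},\qquad G=\sum_{k\ge2}\gamma_k\Pi_k,\qquad Q(f)=\langle f,Gf\rangle .
$$
We write $\gamma=\gamma_2-\gamma_4$. Thus $(\gamma_4,\gamma)=(\frac1{18},\frac7{36})$ if $n=3$, and $(\gamma_4,\gamma)=(\frac1{21},\frac{16}{105})$ if $n=4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\langle f,v\rangle^2\le Q(f)\,\D(v)\qquad(v\in\W),
\end{equation}
with equality if and only if $v$ and $Gf$ are linearly dependent. We are thus led to the problem
\begin{equation}\label{dual}
\max\{Q(f):\ |f|\le1\},
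\end{equation}
which has a solution because $G$ is compact.

The operator $G$ has a kernel $\G(\xi)$, $\xi=x\cdot y=\cos\vartheta$, which is Berg's function \cite{Be} up to a factor and affine terms. It is the solution, orthogonal to $1$ and $\xi$, of $-\Delta\G-(n-1)\G=\delta_y-1-n\xi$. Substitution in this equation shows that its even and odd parts are
\begin{align}
\G_e&=\xi L(\xi)-\frac12, &
\G_o&=-\frac\xi2\log(1-\xi^2)+\Big(\log2-\frac43\Big)\xi && (n=3),\label{ker3}\\
\G_e&=\frac{\pi\cos2\vartheta}{4\sin\vartheta}+\frac13, &
\G_o&=\frac{(\pi-2\vartheta)\cos2\vartheta}{4\sin\vartheta}-\frac\xi4 && (n=4).\label{ker4}
\end{align}
Here and below $L=\artanh$.

We use the following coordinates on the sphere:
\begin{align*}
x&=\big(\sqrt{1-z^2}\,e^{i\phi},\ \pm z\big), && z\in I=[0,1], && t=t_3 && (n=3),\\
x&=\Big(\sqrt{\tfrac{1+z}2}\,e^{i\phi},\ \sqrt{\tfrac{1-z}2}\,e^{i\psi}\Big), && z\in I=[-1,1], && t=0 && (n=4).
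\end{align*}
The level sets of $z$ are the orbits of $\mathcal S=O(2)\times O(n-2)$. A \emph{meridian} is a curve along which only $z$ varies. We label it by the point $\omega$ where it meets $\Sigma=\{z=t\}$. If $d\omega$ is the $\mathcal S$-invariant probability measure on $\Sigma$, then $d\sigma=|I|^{-1}dz\,d\omega$. The normalized invariant harmonic of degree $2j$ is
$$
e_j=\sqrt{4j+1}\,P_{2j}(z)\quad(n=3),\qquad e_j=\sqrt{2j+1}\,P_j(z)\quad(n=4),
$$
where $P_k$ is the Legendre function of degree $k$. The $e_j$ form an orthonormal basis of $L^2(I,dz/|I|)$. For $s\in I$ let
$$
f_s=\sgn(z-s),\qquad\text{and let}\qquad u=Gf_t .
$$

If $n=3$, then $Gf_s$ is the even $C^1$ solution of $-((1-z^2)v')'-2v=f_s-(1-2s)$. It equals $((1-s^2)L(s)+s)z-s$ for $z\ge s$, and $1-s+(1-s^2)(zL(z)-1)$ for $z\le s$. Hence
\begin{equation}\label{Psi}
\Psi(s):=Q(f_s)=2\int_s^1Gf_s\,dz=(1-s^2)^2L(s)-s(1-s)^2 .
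\end{equation}
Since $L(t)=1/(1+t)$, we get $\Psi(t)=q_3$ and
\begin{equation}\label{u3}
u=\begin{cases}(1-t^2)\,zL(z)-t(1-t),& 0\le z\le t,\\ z-t,& t\le z\le1 .\end{cases}
\end{equation}
The numerical bounds for $n=3$ will use only that $0.5643<t<0.5644$.

If $n=4$, the equation is $-4((1-z^2)u')'-3u=\sgn z$, so that
\begin{equation}\label{u4}
u=\frac{\sgn z}{3}\Big(\frac{P_{1/2}(|z|)}{P_{1/2}(0)}-1\Big),\qquad
P_{1/2}(z)={}_2F_1\Big(-\frac12,\frac32;1;\frac{1-z}2\Big).
\end{equation}
The classical values $P_{1/2}(0)=4\sqrt\pi/\Gamma(\frac14)^2$ and $P_{1/2}'(0)=\sqrt\pi/(2\Gamma(\frac34)^2)$ give
$$u'(0)=\frac{\Gamma(1/4)^4}{48\pi^2}=0.3647\ldots$$
Integrating the equation over $(0,1)$, we find $Q(f_0)=\int_0^1u\,dz=(4u'(0)-1)/3=q_4$. All coefficients of the hypergeometric series after the first are negative, so $u'>0$ and $u'''>0$ on $(0,1)$. As $u''(0^+)=-1/4$, it follows that
\begin{equation}\label{u4low}
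u(z)\ge u'(0)z-z^2/8\qquad(0\le z\le1).
\end{equation}

In both dimensions $u$ is of class $C^{1,1}$, increases with $z$, vanishes exactly on $\Sigma$, and satisfies
\begin{equation}\label{uq}
u'(t)>0,\qquad \D(u)=\|u\|_1=Q(f_t)=q_n .
\end{equation}

Finally, we recall a standard consequence of the regularity theory for almost minimal boundaries \cite{T}; see \cite[Propositions 2.1 and 2.2]{CL12} and \cite{AFM}.

\begin{theo}\label{reg}
Let $\Lambda>0$. Assume that $P(F_k)\le P(F)+\Lambda|F\Delta F_k|$ for all $k$ and all sets $F$, and that $|F_k\Delta B|\to0$. Then, for $k$ large, $\partial F_k=\{r_k(x)x: x\in\Sp^{n-1}\}$, with $r_k\to1$ in $C^{1,1/4}$.
\end{theo}

\section{Symmetry of the maximizers}\label{sec-sym}

In the next lemma, $d$ is either a bounded function on the sphere or a measure $h\,d\omega$ on $\Sigma$ with $h$ bounded. In both cases $Gd$ is continuous and $Q(d)=\iint\G(x\cdot y)\,d(x)\,d(y)$, the integral being absolutely convergent.

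\begin{lemma}\label{signs}
Assume that $Q(\chi d)\le Q(d)$ for every Borel function $\chi$ with $|\chi|\le1$. If $d$ is odd, or if $d$ is even and $\Pi_0d=\Pi_2d=0$, then $d=0$.
\end{lemma}

\begin{proof}
The numbers $m_k=\iint(x\cdot y)^kd(x)d(y)=|\int x^{\otimes k}d|^2$ are nonnegative, and $d=0$ if they all vanish. The power series below have bounded sums and eventually nonnegative coefficients, so they may be integrated term by term. Let $\nu_j=4^{-j}\binom{2j}{j}$. This sequence decreases to $0$, and
$$
\arcsin\xi=\sum_{j\ge0}\frac{\nu_j}{2j+1}\xi^{2j+1},\qquad
\sqrt{1-\xi^2}=1-\sum_{j\ge1}\frac{\nu_{j-1}}{2j}\xi^{2j}.
$$

\emph{Step 1: $d$ is odd.} Take $\chi(x)=\sgn(e\cdot x)$ with $e$ uniformly distributed on the sphere. Then $\chi d$ is even, and the mean of $\chi(x)\chi(y)$ is $\kappa(\xi)=\frac2\pi\arcsin\xi$. The assumption gives
$$
\iint(\kappa\G_e-\G_o)(x\cdot y)\,d(x)\,d(y)\le0 .
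$$
It suffices to show that all the odd Taylor coefficients of $\kappa\G_e-\G_o$ are positive. For $n=4$ we have $\kappa=1-2\vartheta/\pi$, and \eqref{ker4} gives $\kappa\G_e-\G_o=\kappa/3+\xi/4$.

For $n=3$, by \eqref{ker3}, the coefficient of $\xi$ is $\frac43-\log2-\frac1\pi>0$. For $k\ge1$ the coefficient of $\xi^{2k+1}$ is
$$
\frac2\pi\Big(\sum_{j<k}\frac{\nu_j}{(2j+1)(2k-2j-1)}-\frac{\nu_k}{2(2k+1)}\Big)-\frac1{2k}.
$$
Multiply it by $\pi k$, and use partial fractions and $\sum_j\nu_j/(2j+1)=\pi/2$. The result is
$$
\sum_{j<k}\frac{\nu_j}{2k-2j-1}-\frac{k\nu_k}{2k+1}-\sum_{j\ge k}\frac{\nu_j}{2j+1}.
$$
For $k=1$ this is $\frac{11}6-\frac\pi2>0$. Let $k\ge2$. Since $\nu_{j-1}-\nu_j=\nu_j/(2j-1)$, the last sum is less than $\nu_{k-1}$, which is the term $j=k-1$ of the first sum. The other terms of the first sum add up to $\frac13$ if $k=2$, and to at least $(\frac13+\frac15)\nu_k$ if $k\ge3$. In both cases they exceed $\nu_k/2$.

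\emph{Step 2: $d$ is even and $m_0=m_2=0$.} Take $\chi(x)=\sgn(x\cdot Ax-\tau)$, where $A$ is a matrix and $\tau\in\R$. By assumption,
$$\iint\big(1-\chi(x)\chi(y)\big)\G_e(x\cdot y)\,d(x)\,d(y)\ge0 .$$
Integration in $\tau$ replaces $1-\chi(x)\chi(y)$ by $2|x\cdot Ax-y\cdot Ay|$. If $A$ has independent standard Gaussian entries, the mean of this quantity is a positive multiple of $|x\otimes x-y\otimes y|=\sqrt{2(1-\xi^2)}$. Therefore
$$
\iint-\sqrt{1-\xi^2}\,\G_e(\xi)\,d(x)\,d(y)\le0,
$$
and it suffices to show that the coefficient of $\xi^{2k}$ in $-\sqrt{1-\xi^2}\,\G_e$ is positive for $k\ge2$. For $n=4$ this is clear, since the function equals $\frac\pi4(1-2\xi^2)-\frac13\sqrt{1-\xi^2}$.

For $n=3$ it equals $\xi y(\xi)+\frac12\sqrt{1-\xi^2}$, where $y=-\sqrt{1-\xi^2}\,L(\xi)$. We have $y''=L(\xi)(1-\xi^2)^{-3/2}$, whose coefficients dominate those of $\xi(1-\xi^2)^{-3/2}=(\arcsin\xi)''$. So the coefficient of $\xi^{2k}$ is at least $\frac{\nu_{k-1}}{2k-1}-\frac{\nu_{k-1}}{4k}>0$.
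\end{proof}

The component $\Pi_2f$ of a function $f$ is a quadratic form of trace zero. After an isometry, and a change of sign of $f$ if $n=3$, we can assume that $\Pi_2f=\sum\ell_ix_i^2$ with
\begin{equation}\label{order}
\ell_3\ge0\ge\ell_1\ge\ell_2\quad(n=3),\qquad \ell_1\ge\ell_2\ge\ell_3\ge\ell_4\quad(n=4).
\end{equation}

\begin{prop}\label{shape}
Let $f$ be a maximizer of \eqref{dual} satisfying \eqref{order}. Then $f$ is unconditional, and $f=\sgn(z-s(\omega))$ a.e.\ for some measurable $s:\Sigma\to I$.
\end{prop}

\begin{proof}
Let $f',f''$ be two maximizers, $p=(f'+f'')/2$ and $d=(f'-f'')/2$. Since $|p|+|d|\le1$, the functions $p\pm\chi d$ are admissible whenever $|\chi|\le1$. The parallelogram identity gives $Q(p)+Q(\chi d)\le\max Q=Q(p)+Q(d)$, that is,
\begin{equation}\label{flip}
Q(\chi d)\le Q(d).
\end{equation}
Applying Lemma \ref{signs} with $f'=f$ and $f''(x)=f(-x)$, we find that $f$ is even. Next let $f''$ be the reflection of $f$ in a coordinate hyperplane. Then $d$ is even and $\Pi_0d=\Pi_2d=0$, so $d=0$. Thus $f$ is unconditional.

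Let $v=Gf$, which belongs to $W^{2,p}$ for all $p<\infty$. We claim that $f=\sgn v$ a.e. First, $|f|=1$ a.e. Otherwise, the null space of $G$ being finite-dimensional, we could find $h$ with $|f\pm h|\le1$ and $Q(h)>0$, against the maximality. Second, $f$ maximizes $\langle\cdot,v\rangle$ among admissible functions, so $f=\sgn v$ where $v\ne0$. Finally, the equation $-\Delta v-(n-1)v=f-\int f$ gives $f=\int f$ a.e.\ on $\{v=0\}$. As $|\int f|<1$, this set is null.

Fix $i\ne j$ with $\ell_i\ge\ell_j$, and write $(x_i,x_j)=\rho(\cos\zeta,\sin\zeta)$. Displaying only the variable $\zeta$, let
$$d(\zeta)=\tfrac12\big(f(\zeta-\eta)-f(\zeta+\eta)\big),\qquad 0<\eta<\pi/2 .$$
This function satisfies \eqref{flip} and is odd in $x_i$ and in $x_j$. On such functions $G$ is the inverse of $-\Delta-(n-1)$ on $\Omega=\{x_i>0,\ x_j>0\}$ with Dirichlet conditions. The first Dirichlet eigenvalue of $\Omega$ is $2n>n-1$, with eigenfunction $x_ix_j$, so this inverse has a strictly positive kernel. If $d$ changed sign in $\Omega$, we would get $Q(|d|\sgn(x_ix_j))>Q(d)$, against \eqref{flip}. Moreover $\Pi_2d=(\ell_i-\ell_j)\sin(2\eta)\,x_ix_j$, so $\langle d,x_ix_j\rangle\ge0$. Therefore $d\ge0$ and $Gd\ge0$ in $\Omega$. This means that $v$ is nonincreasing in $\zeta\in[0,\pi/2]$.

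In other words, $v$ does not decrease when a part of $x_j^2$ is transferred to $x_i^2$. By \eqref{order}, an increase of $z$ along a meridian is a composition of such transfers. Hence $v$ is nondecreasing along every meridian, and the conclusion follows.
\end{proof}

\section{The inequality on the sphere}\label{sec-ineq}

We compare a maximizer $f$ with $f_t$. The component of degree two of $f_t-f$ will be estimated globally, and the rest on each meridian separately.

\subsection{Reduction to the meridians}
For a function $h$ of $z$ alone, set
$$
\wQ(h)=\sum_{j\ge0}\gamma_{\max(2j,4)}\langle h,e_j\rangle^2 .
$$

\begin{lemma}\label{slice}
If $g\in L^2(\Sp^{n-1})$ is unconditional, then
$$
Q(g)\le\gamma\|\Pi_2g\|^2-\gamma_4\Big(\int g\Big)^2+\int_\Sigma\wQ(g(\cdot,\omega))\,d\omega .
$$
\end{lemma}

\begin{proof}
Let $p_j=\sum_{k\le2j}\Pi_kg$. Since $g$ is even, summation by parts gives
$$
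Q(g)=\gamma\|\Pi_2g\|^2-\gamma_4\Big(\int g\Big)^2+\sum_{j\ge2}(\gamma_{2j}-\gamma_{2j+2})\|p_j\|^2 .
$$
The function $p_j$ is a polynomial of degree at most $j$ in $x_1^2,\dots,x_n^2$. Its restriction to a meridian is therefore a combination of $e_0,\dots,e_j$. From $\|p_j\|^2=\langle g,p_j\rangle$ and the Cauchy--Schwarz inequality we deduce
$$\|p_j\|^2\le\int_\Sigma\sum_{i\le j}\langle g(\cdot,\omega),e_i\rangle^2d\omega .$$
It remains to sum over $j$.
\end{proof}

\subsection{The harmonics of degree two}
In dimension four we need some information on the $L^1$ norm of quadratic forms. The diagonal forms of trace zero make up a three-dimensional space $V$, with orthonormal basis $e_1=\sqrt3\,z$, $\sqrt6(x_1^2-x_2^2)$, $\sqrt6(x_3^2-x_4^2)$.

\begin{lemma}\label{quadrics}
Let $n=4$.
\begin{enumerate}
\item If $Z\in V$, $Z\perp e_1$, $\|Z\|=1$ and $0\le r\le\frac12$, then $\|e_1+rZ\|_1\le\frac{\sqrt3}2\big(1+\frac9{32}r^2\big)$.
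\item If $Y\in V$ satisfies \eqref{order} and $\|Y\|_1^2>0.69\,\|Y\|^2$, then $Y=ae_1+bZ$ with $Z$ as in (1) and $0\le b<a/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On a meridian, $(e_1+rZ)/\sqrt3$ is affine in $z$. Its end values are $1+X$ and $-(1+X')$, where $X=p\cos2\phi$, $X'=p'\cos2\psi$ and $p^2+p'^2=2r^2$. The mean of its modulus on the meridian is
$$\frac{2+X+X'}4+\frac{(X-X')^2}{4(2+X+X')}.$$
Since $(X,X')$ and $-(X,X')$ have the same distribution,
$$
\|e_1+rZ\|_1=\frac{\sqrt3}2\Big(1+\int_\Sigma\frac{(X-X')^2}{4-(X+X')^2}\,d\omega\Big).
$$
Now $(X+X')^2\le4r^2\le1$, and $\frac1{4-y}\le\frac14+\frac y{12}$ for $0\le y\le1$. The mean of $(X-X')^2$ is $r^2$, and that of $(X^2-X'^2)^2$ is at most $\frac38(p^2+p'^2)^2\le\frac38r^2$. This proves (1).

(2) The function $\|Y\|_1$ is of class $C^1$ on the unit sphere of $V$, and its critical points are the forms for which $\Pi_2\sgn Y$ is a multiple of $Y$. We claim that a critical form $Y=\sum\ell_ix_i^2$ has only two distinct nonzero coefficients. We may assume that its rank is at least $3$. Then $\{Y=0\}$ is a surface with at most two conical points, and the measure $\varrho=|\nabla Y|^{-1}\mathcal H^2$ on it is finite. Integrating by parts along the field $x_i\partial_j-x_j\partial_i$, we obtain
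$$
\langle\sgn Y,\,x_i^2-x_j^2\rangle=\frac{4(\ell_i-\ell_j)}{\mathcal H^3(\Sp^3)}\int x_i^2x_j^2\,d\varrho .
$$
Since $\langle Y,x_i^2-x_j^2\rangle=(\ell_i-\ell_j)/12$, there is a number $c$ such that $\int x_i^2x_j^2\,d\varrho=c$ whenever $\ell_i\ne\ell_j$.

For each nonzero value $\ell$ of the coefficients, let $n_\ell$ be its multiplicity and $y_\ell$ the mean of the corresponding $x_i^2$. Then $\sum n_\ell\ell=0$, and $\sum n_\ell\ell\,y_\ell=Y$ vanishes $\varrho$-a.e. Multiplying the last sum by one of the $y_\ell$ and integrating, we get $\int y_\ell^2\,d\varrho=c$. Thus $\int(y_\ell-y_{\ell'})^2d\varrho=0$, and all the $y_\ell$ coincide on $\{Y=0\}$. But $Y$ has a zero at which exactly two of the $y_\ell$ are nonzero. The claim follows.

Up to factors and permutations, the only possible critical forms are therefore
$$
(1,1,-1,-1),\quad(3,-1,-1,-1),\quad(2,0,-1,-1),\quad(1,0,0,-1).
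$$
The corresponding values of $\|Y\|_1^2/\|Y\|^2$ are $\frac34$, $\frac{27}{4\pi^2}$, $\frac23$ and $\frac6{\pi^2}$. The last three are less than $0.69$.

Remove from the unit sphere of $V$ the open caps of radius $\arctan\frac12$ around the six forms obtained from $e_1$ by permuting the variables. On the boundaries of these caps, (1) gives $\|Y\|_1^2\le\frac35(\frac{137}{128})^2<0.69$. Hence the maximum of $\|Y\|_1^2$ on the remaining set is less than $0.69$. The form in the statement, once normalized, thus lies in one of the caps. By \eqref{order}, the nearest center is $e_1$.
\end{proof}

Define
$$
M(s)=\tfrac35(s-t)^2(s+2t)\quad(n=3),\qquad M(s)=\tfrac4{25}s^2\quad(n=4).
$$

\begin{lemma}\label{degtwo}
Let $f$ and $s(\omega)$ be as in Proposition \ref{shape}, and let $g=f_t-f$. Then
$$
\gamma\|\Pi_2g\|^2-\gamma_4\Big(\int g\Big)^2\le\int_\Sigma M(s(\omega))\,d\omega .
$$
\end{lemma}

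\begin{proof}
Let $W=\|\Pi_2f\|^2$. Since $f$ is even, $q_n\le Q(f)\le\gamma_2W+\gamma_4(1-W)$. This gives
\begin{equation}\label{W}
W>0.69\quad(n=3),\qquad W>0.691\quad(n=4).
\end{equation}

\emph{Step 1: the case $n=4$.} Let $m=\int_\Sigma s^2d\omega$, so that $\langle f,e_1\rangle=\frac{\sqrt3}2(1-m)$. We have $W=\langle f,\Pi_2f\rangle\le\|\Pi_2f\|_1$, so Lemma \ref{quadrics}(2) applies:
$$
\Pi_2f=\tfrac{\sqrt3}2\big((1-m)e_1+\beta Z\big),\qquad 0\le2\beta<1-m .
$$
Since $\langle f,e_1+rZ\rangle\le\|e_1+rZ\|_1$, Lemma \ref{quadrics}(1) gives
\begin{equation}\label{rb}
r\beta\le m+\tfrac9{32}r^2\qquad(0\le r\le\tfrac12).
\end{equation}
Put $A=2(1-m)+\beta$ and $A'=(1-m)-2\beta$, which are positive. By \eqref{rb} with $r=\frac12$ we have $A\le\frac{137}{64}$, so $A^2<4.583$. By \eqref{W}, $A^2+A'^2=\frac{20}3W>4.606$. Hence $A'>0.15$ and $\beta=(A-2A')/5<\frac38$.

We can now take $r=\frac43\beta$ in \eqref{rb}, and we obtain $\beta^2\le\frac65m$. Also $(1-m)^2=\frac43W-\beta^2>0.78$, so $m<\frac15$. Therefore
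$$
\gamma\|\Pi_2g\|^2=\tfrac4{35}(m^2+\beta^2)\le\tfrac4{25}m .
$$

\emph{Step 2: first bounds for $n=3$.} Write $\Pi_2f=ae_1+bZ$, with $Z=\frac{\sqrt{15}}2(x_1^2-x_2^2)$ of norm $1$. Condition \eqref{order} means that $0\le\sqrt3\,b\le a$. Put $A=(\sqrt3a+b)/2$ and $A'=(a-\sqrt3b)/2$, which are nonnegative. The form $(\sqrt3e_1+Z)/2=\frac{\sqrt{15}}2(x_3^2-x_2^2)$ has $L^1$ norm $2\sqrt{15}/(3\pi)$. Thus $A^2\le20/(3\pi^2)<0.6755$, and $A'^2=W-A^2>0.12^2$. It follows that
$$
b=(A-\sqrt3A')/2<0.308,\qquad a=\sqrt{W-b^2}>0.771 .
$$
Let
$$m=\langle g,z^2-t^2\rangle=\int_\Sigma\tfrac23(s-t)^2(s+2t)\,d\omega .$$
We must bound the left-hand side in the statement by $0.9\,m$.

\emph{Step 3: the component along $Z$.} For $|\eta|\le t^2$,
$$
\int_0^1|z^2-t^2-\eta(1-z^2)|\,dz=\frac13-t^2-\frac23\eta+N(\eta),\qquad N(\eta)=\frac43\,\frac{(t^2+\eta)^{3/2}}{(1+\eta)^{1/2}} .
$$
The function $N''=(1-t^2)^2(t^2+\eta)^{-1/2}(1+\eta)^{-5/2}$ is convex. Hence $(N(\eta)+N(-\eta)-2N(0))/\eta^2$ is nondecreasing on $(0,t^2]$. Its value at $t^2$ is
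$$\frac8{3t}\Big(\sqrt{\frac2{1+t^2}}-1\Big)<1.1 .$$
Let $\beta=\langle f,x_1^2-x_2^2\rangle=2b/\sqrt{15}<0.16$. For $0\le y\le t^2$, we bound $\langle f,\,z^2-t^2+y(x_1^2-x_2^2)\rangle$ by the $L^1$ norm of the second factor, and we use the above with $\eta=-y\cos2\phi$. This gives $y\beta-m\le0.275\,y^2$. The choice $y=\beta/0.55<t^2$ yields $\beta^2\le1.1\,m$, and so
$$\gamma b^2\le0.803\,m .$$

\emph{Step 4: the component along $e_1$.} Let $\bar g=\int g\le2(1-t)$ and $\eta_0=\frac13-t^2\in(0,0.015)$. We have
$$
\tfrac{3\sqrt5}2(m-\eta_0\bar g)=\langle g,e_1\rangle=\sqrt5\,t(1-t^2)-a<0.09,
$$
whence $m<0.04$. Consequently
$$
\gamma\langle g,e_1\rangle^2=\tfrac{35}{16}(m-\eta_0\bar g)^2\le\tfrac{35}{16}\big(1.05\,m^2+21\,\eta_0^2\bar g^2\big)\le0.092\,m+\tfrac1{18}\bar g^2 .
$$
Since $\|\Pi_2g\|^2=\langle g,e_1\rangle^2+b^2$ and $0.803+0.092<0.9$, the proof is complete.
\end{proof}

\subsection{An inequality in one variable}

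\begin{lemma}\label{oned}
Let $s\in I$, $s\neq t$, and $g_s=f_t-f_s$. Then
$$\wQ(g_s)+M(s)<2\langle g_s,u\rangle .$$
\end{lemma}

\begin{proof}
\emph{Step 1: the case $n=3$.} Let $p(s)=s^2+st+t^2-1$. We have $\int g_s=2(s-t)$ and $\langle g_s,e_1\rangle=\sqrt5(s-t)p(s)$, so that
$$
\wQ(g_s)=Q(g_s)+(s-t)^2\big(\tfrac29-\tfrac{35}{36}p(s)^2\big).
$$
Moreover $2\langle g_s,u\rangle-Q(g_s)=\Psi(t)-\Psi(s)$, with $\Psi$ as in \eqref{Psi}. Since $\frac29+\frac65t<0.9$, it is enough to prove that
\begin{equation}\label{goal}
R(s)+\tfrac{35}{36}p(s)^2-0.9-0.6s>0,\qquad R(s)=\frac{\Psi(t)-\Psi(s)}{(s-t)^2}.
\end{equation}
We compute
\begin{gather*}
\Psi'=-4s(1-s)\big((1+s)L(s)-1\big),\qquad \Psi''=-4\big((1-3s^2)L(s)+3s-1\big),\\
\Psi'''=24sL(s)+\frac8{1-s^2}-24 .
\end{gather*}
Thus $\Psi'(t)=0$ and $\Psi''$ is convex. Hence $R(s)=-\int_0^1(1-\tau)\Psi''(t+\tau(s-t))\,d\tau$ is concave on $[0,1]$. We use four of its values:
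$$
R(0)=\frac{(1-t)^2}{t^2}>0.59,\quad R(t)=\frac{4t}{1+t}>1.44,\quad R(0.8)>1.42,\quad R(1)=1 .
$$
The third one follows from $\Psi(0.8)=0.1296\log3-0.032<0.1104$.
\begin{itemize}
\item On $[0,t]$ we have $R\ge0.59+1.5s$, which gives \eqref{goal} if $s\ge0.35$. If $s\le0.35$, then $-p\ge0.68-s$, and the left-hand side of \eqref{goal} is at least $0.13-0.43s+0.97s^2>0$.
\item On $[t,0.8]$ we have $R>1.42>0.9+0.6s$.
\item For $s=0.8+y$ with $0\le y\le0.2$, we have $R\ge1.42-2.1y$ and $p\ge0.4+2y$. The left-hand side of \eqref{goal} is at least $0.19-1.2y+3.8y^2>0$.
\end{itemize}

\emph{Step 2: the case $n=4$.} By symmetry we assume $s>0$. By \eqref{u4low},
$$2\langle g_s,u\rangle=2\int_0^su\,dz\ge\Big(u'(0)-\frac s{12}\Big)s^2 .$$
As $u'(0)>0.36$, it is enough to prove that
\begin{equation}\label{goal4}
\wQ(g_s)/s^2+s/12\le0.2 .
\end{equation}
For $s\ge\frac23$ this follows from $\wQ(g_s)\le\frac1{21}\|g_s\|^2=\frac2{21}s$, because the convex function $\frac2{21s}+\frac s{12}$ is less than $0.2$ at $s=\frac23$ and at $s=1$.

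Let $s\le\frac23$. For $j\ge2$ we have $\gamma_{2j}=(4j(j+1)-3)^{-1}\le\frac2{7j(j+1)}$. Recall the Green function of the Legendre operator:
$$
\sum_{j\ge1}\frac{e_j(y)e_j(z)}{j(j+1)}=2\log2-1-\log(1-y)-\log(1+z)\qquad(y\le z).
$$
After correcting the terms $j=0$ and $j=1$, we see that $\wQ(g_s)/s^2$ is at most the mean of
$$
\tfrac27\big(2\log2-\tfrac56-\log(1-y)-\log(1+z)-yz\big)
$$
over the triangle $0\le y\le z\le s$. There $-\log(1-y)\le y+y^2$ and $-\log(1+z)\le-z+z^2/2$. So the mean is at most
$$\tfrac27\big(2\log2-\tfrac56-\tfrac s3+\tfrac{s^2}6\big)\le0.158-\tfrac4{63}s,$$
which gives \eqref{goal4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sphere}]
Let $f$ be a maximizer of \eqref{dual} satisfying \eqref{order}, and let $g=f_t-f$. By Proposition \ref{shape} and Lemmas \ref{slice} and \ref{degtwo},
\begin{align*}
0\le Q(f)-Q(f_t)&=Q(g)-2\langle g,u\rangle\\
&\le\int_\Sigma\Big(\wQ(g_{s(\omega)})+M(s(\omega))-2\langle g_{s(\omega)},u\rangle\Big)d\omega .
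\end{align*}
Lemma \ref{oned} forces $s(\omega)=t$ a.e. Hence the maximum in \eqref{dual} is $q_n$, and the maximizers are $\pm f_t$ up to isometries. The theorem follows from \eqref{CS} with $f=\sgn v$, together with \eqref{uq}.
\end{proof}

\subsection{Non-degeneracy}
To pass from functions to sets, we need to know that the second variation at $u$ vanishes only along rotations. Let $\mathcal K$ be the space of the functions $Xu$, where $X$ is an infinitesimal rotation, and let $\theta=|I|\,u'(t)/2$.

\begin{lemma}\label{nondeg}
For $\varphi\in\W$ we have $\int_\Sigma\varphi^2d\omega\le\theta\,\D(\varphi)$, with equality only if $\varphi\in\mathcal K$.
\end{lemma}

\begin{proof}
The form $h\mapsto Q(h\,d\omega)$ on $L^2(\Sigma)$ is compact and $\mathcal S$-invariant. It is therefore diagonal in the trigonometric basis. For $n=3$ this basis consists of the $\cos k\phi$ and $\sin k\phi$, multiplied or not by $\sgn x_3$. For $n=4$ it consists of their products with the $\cos l\psi$ and $\sin l\psi$. Each of these functions is even or odd.

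Let $h$ be a basis function with the largest eigenvalue. Then $d=h\,d\omega$ satisfies the assumption of Lemma \ref{signs}, so $h$ is not orthogonal to all the quadratic forms. This leaves two cases.

(a) $h$ is the restriction of some $Xu$. Differentiating $u=Gf_t$ gives $Xu=\theta^{-1}G(Xu\,d\omega)$, so the eigenvalue is $\theta$.

(b) Up to a symmetry, $h=1$ or $h=\sqrt2\cos2\phi$. Then $\|\Pi_2d\|^2$ equals $e_1(t)^2$ or $\frac{15}8(1-t^2)^2$ if $n=3$, and $0$ or $\frac34$ if $n=4$. All these numbers are less than $1$. Since $d$ is unconditional, the proof of Lemma \ref{slice} gives
$$Q(d)\le\gamma+\tilde q,\qquad\tilde q=\sum_j\gamma_{\max(2j,4)}e_j(t)^2 .$$
Divide the inequality of Lemma \ref{oned} by $4(s-t)^2/|I|^2$ and let $s\to t$. By Fatou's lemma, $\tilde q\le\theta-\frac9{20}t$ if $n=3$, and $\tilde q\le\theta-\frac4{25}$ if $n=4$. In both dimensions $\gamma+\tilde q<\theta$.

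So the largest eigenvalue is $\theta$, and its eigenspace consists of the restrictions of the elements of $\mathcal K$. We conclude by applying \eqref{CS} to $\varphi$ and the measure $\varphi\,d\omega$.
\end{proof}

\section{The optimal sets}\label{sec-sets}

In this section $C$ denotes constants depending only on $n$. For a function $w$ which is small in $C^1(\Sp^{n-1})$, let $r=(1+nw)^{1/n}$ and let $E_w$ be the star-shaped set with radial function $r$. We call $w$ \emph{admissible} if $E_w$ has volume $|B|$ and barycenter $0$, that is,
\begin{equation}\label{constr}
\int w=0,\qquad\int r^{n+1}x=0 .
\end{equation}
In this case
$$
\lambda_0(E_w)=n\|w\|_1,\qquad \delta(E_w)=\int\Phi(w,\nabla w)-1,\qquad \Phi(w,p)=\sqrt{r^{2n-2}+r^{-2}|p|^2}.
$$
Taylor's formula gives
\begin{equation}\label{taylor}
\delta(E_w)=\tfrac12\D(w)+\mathcal T(w)+O\big(\|w\|_{C^1}^2\|w\|_{H^1}^2\big),
\end{equation}
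where $\mathcal T$ is the integral of a cubic form in $(w,\nabla w)$. For $n=3$,
$$\mathcal T(w)=\int\Big(\tfrac43w^3-2w|\nabla w|^2\Big).$$

\subsection{Regularity and optimality conditions}
The next lemma is a variant of the penalization arguments of \cite{CL12,AFM}.

\begin{lemma}\label{regularize}
Let $|E|=|B|$, with $\delta(E)$ small enough. There is a set $F$ such that, with $\tau=|E\Delta F|/|B|$,
$$
\delta(F)\le\delta(E)-\tau/2,\qquad|\lambda(F)-\lambda(E)|\le C\tau,
$$
and $|\lambda_0(F)-\lambda_0(E)|\le C\tau\diam E$ if $E$ is bounded. Up to a translation and a dilation, $F=E_w$ with $w$ admissible, and $\|w\|_{C^{1,1/4}}\to0$ uniformly as $\delta(E)\to0$.
\end{lemma}

\begin{proof}
Let $F$ minimize $P(F)+2n|E\Delta F|$ among all sets. It exists because both terms are lower semicontinuous in $L^1_{\rm loc}$. Comparison with $E$ gives $P(F)/P(B)\le1+\delta(E)-2\tau$. On the other hand, $P(F)\ge P(B_F)\ge(1-\tau)P(B)$. Hence $\tau\le\delta(E)$ and, if $\delta(E)\le\frac12$,
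$$
\delta(F)\le\frac{\delta(E)-\tau}{1-\tau}\le\delta(E)-\frac\tau2 .
$$
By the triangle inequality, $P(F)\le P(F')+2n|F\Delta F'|$ for every $F'$. As $\delta(E)\to0$, suitable translates of $F$ converge to $B$ in $L^1$ by \cite{FMP}. Theorem \ref{reg} then gives the last assertion.

The estimate on $\lambda$ follows from the triangle inequality. If $E$ is bounded, then $\diam(E\cup F)\le C\diam E$. The barycenters of $E$ and $F$ are thus at distance at most $C\tau\diam E$, and the estimate on $\lambda_0$ follows.
\end{proof}

For small $\eps>0$, consider the problem
\begin{equation}\label{Jeps}
\min\{J_\eps(E):\ E\subset2B,\ |E|=|B|\},\qquad J_\eps(E)=\delta(E)-\frac\eps n\lambda_0(E).
\end{equation}
It has a solution by compactness in $BV$. If $E$ is a solution, then $J_\eps(E)\le0$, so $\delta(E)\le\eps$. The set $F$ of Lemma \ref{regularize}, translated and dilated, is a competitor, and $J_\eps(F)\le J_\eps(E)-(\frac12-C\eps)\tau$. Therefore $\tau=0$.

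So every solution is a translate of a set $E_w$, with $w$ admissible and $\|w\|_{C^{1,1/4}}=o(1)$ as $\eps\to0$. We call such a $w$ a \emph{minimizer}. We say that it is \emph{normalized} if $\|w/\eps-u\|$ cannot be decreased by composing $w$ with an isometry of the sphere. In that case $w\perp\mathcal K$ in $L^2$.

\begin{prop}\label{conv}
Let $w$ be a minimizer, with $\eps$ small. There are $\mu_0\in\R$ and $\mu\in\R^n$, with $|\mu_0-(n-1)|+|\mu|\le C\eps$, such that the mean curvature of $\partial E_w$ satisfies, in the weak sense,
\begin{equation}\label{EL}
H=-\operatorname{div}\Phi_p(w,\nabla w)+\Phi_w(w,\nabla w)=\eps\sgn w+\mu_0+r\,\mu\cdot x .
\end{equation}
If $w$ is normalized, then $w/\eps\to u$ in $C^1$ as $\eps\to0$.
\end{prop}

\begin{proof}
By \eqref{constr}, $\|\Pi_1w\|\le C\|w\|^2$. Hence \eqref{taylor} gives Fuglede's estimate $\|w\|_{H^1}^2\le C\delta(E_w)$. Since $\delta(E_w)\le\eps\|w\|_1$, we get $\|w\|_{H^1}\le C\eps$.

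The function $w$ also minimizes the smooth functional $\tilde w\mapsto\int\Phi(\tilde w,\nabla\tilde w)-\eps\langle\sgn w,\tilde w\rangle$ among the admissible $\tilde w$ near $w$. The Lagrange multiplier rule gives \eqref{EL}, and the test functions $1,x_1,\dots,x_n$ give the bounds on $\mu_0$ and $\mu$.

We have $\Phi_p=A\nabla w$, where the scalar $A$ is close to $1$ in $C^{0,1/4}$, and $|\Phi_w-(n-1)|\le C\|w\|_{C^1}$. By the Schauder estimate \cite[Theorem 8.32]{GT}, $\|w\|_{C^{1,1/4}}\le C(\eps+\|w\|_{C^1})$. Interpolation with the $L^2$ bound gives $\|w\|_{C^{1,1/4}}\le C\eps$.

The functions $v=w/\eps$ are thus relatively compact in $C^1$, and their limit points lie in $\W$. Let $\mathcal E(v)=\frac12\D(v)-\|v\|_1$. By Theorem \ref{sphere}, the minimum of $\mathcal E$ on $\W$ is $-q_n/2$, and it is attained only at $\pm u$, up to isometries. Since $u$ is even and has mean zero, $\eps u$ is admissible. Comparing $w$ with $\eps u$ and using \eqref{taylor}, we find
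\begin{equation}\label{third}
\mathcal E(v)+\eps\mathcal T(v)\le-q_n/2+\eps\mathcal T(u)+O(\eps^2).
\end{equation}
Hence each limit point of $v$ is $\pm u$ up to an isometry. For $n=4$, the function $-u$ is itself obtained from $u$ by an isometry.

For $n=3$ we must exclude $-u$. The limit points are even, so the expansion of \eqref{constr} gives $\int vx=-\frac\eps2\int v^2x+O(\eps^2)=o(\eps)$. Therefore
$$\mathcal E(v)=\mathcal E(v-\Pi_1v)+o(\eps)\ge-q_3/2+o(\eps),$$
and \eqref{third} yields $\mathcal T(v)\le\mathcal T(u)+o(1)$. As $\mathcal T$ is odd, it suffices to show that $\mathcal T(u)<0$. Multiplying the equation of $u$ by $u^2$, we obtain
$$
-\mathcal T(u)=\frac23\int_0^1u^3dz+2t\int_t^1u^2dz-2(1-t)\int_0^tu^2dz .
$$
On $[t,1]$ we have $u=z-t$. On $[0,t]$ we have $|u|\le t(1-t)$, and $\int_0^t|u|\,dz=(1-t)^2/2$. Thus
$$
-\mathcal T(u)\ge\tfrac23(1-t)^4\big(\tfrac14-\tfrac{t^2}2\big)+t(1-t)^3\big(t-\tfrac13\big)>0 .
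$$
In both dimensions, the normalization now forces the limit to be $u$.
\end{proof}

\subsection{Uniqueness}

\begin{prop}\label{unique}
For $\eps$ small enough there is exactly one normalized minimizer.
\end{prop}

\begin{proof}
Assume that, along a sequence $\eps\to0$, there are two distinct normalized minimizers $w_i=\eps v_i$, $i=1,2$. Let $r_i$ be their radial functions and $\varphi=v_1-v_2$. Then $\int\varphi=0$ and $\varphi\perp\mathcal K$. Expanding the second constraint of \eqref{constr} around $w_i$, we find
\begin{equation}\label{almost}
\Big|\int r_i\,x\,\varphi\Big|\le C\eps\|\varphi\|^2 .
\end{equation}
Subtract the two equations \eqref{EL}, test with $\varphi$ and divide by $\eps$. By \eqref{almost} and the bound on $\mu$, the multipliers contribute $O(\eps)\|\varphi\|^2$. We obtain
$$
\D(\varphi)=\int(\sgn v_1-\sgn v_2)\,\varphi+O(\eps)\|\varphi\|_{H^1}^2 .
$$

Since $v_i\to u$ in $C^1$, the function $v_i$ has a single zero $z_i(\omega)$ on each meridian, and $z_i\to t$ uniformly. The signs of $v_1$ and $v_2$ differ only between $z_1$ and $z_2$, and there
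$$|\varphi|=|v_1|+|v_2|=(u'(t)+o(1))\,|z_1-z_2| .$$
So the last integral equals $(\theta^{-1}+o(1))\int_\Sigma\varphi(z_1(\omega),\omega)^2d\omega$. Moreover
$$|\varphi(z_1,\omega)-\varphi(t,\omega)|^2\le|z_1-t|\,\Big|\int_t^{z_1}(\partial_z\varphi)^2dz\Big| .$$
Hence $\hat\varphi=\varphi/\|\varphi\|_{H^1}$ satisfies
\begin{equation}\label{lin}
\D(\hat\varphi)=\theta^{-1}\int_\Sigma\hat\varphi^2d\omega+o(1).
\end{equation}

A subsequence of $\hat\varphi$ converges weakly in $H^1$, and strongly in $L^2(\Sp^{n-1})$ and in $L^2(\Sigma)$, to a function $\varphi_0$. By \eqref{almost}, $\varphi_0\in\W$. Also $\varphi_0\perp\mathcal K$ and $\theta\D(\varphi_0)\le\int_\Sigma\varphi_0^2\,d\omega$, so $\varphi_0=0$ by Lemma \ref{nondeg}. Then \eqref{lin} gives $\|\hat\varphi\|_{H^1}\to0$, a contradiction.
\end{proof}

\subsection{Shape of the optimal sets}

\begin{proof}[Proof of Theorem \ref{main}]
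Let $w$ be the normalized minimizer and $K^\eps=E_w$.

\emph{Step 1: symmetry and convexity.} The group $\mathcal S$ fixes $u$, so it maps normalized minimizers to normalized minimizers. By Proposition \ref{unique}, $w$ is $\mathcal S$-invariant. In particular it is even, and $\mu=0$ in \eqref{EL}. Thus $H=\mu_0+\eps$ outside $B$ and $H=\mu_0-\eps$ inside $B$. These two regions of $\partial K^\eps$ are separated by a single orbit, close to $\Sigma$.

Regard $w$ as a function of the distance $\vartheta$ from $\{z=1\}$, with $0\le\vartheta\le\pi/2$. Let $j=\sin\vartheta$ if $n=3$, and $j=\sin\vartheta\cos\vartheta$ if $n=4$. Equation \eqref{EL} gives $(j\,\Phi_p)'=O(\eps)j$. Integrating from the nearest zero of $j$, we get $\Phi_p=O(\eps)j$, and then $(\Phi_p)'=O(\eps)$. It follows that $w'/j$ and $w''$ are $O(\eps)$. So $\|w\|_{C^{1,1}}\le C\eps$, and $K^\eps$ is convex.

Since $K^\eps$ is convex and centrally symmetric, the Brunn--Minkowski inequality shows that $|K^\eps\cap(y+B)|$ is largest at $y=0$. Hence $\lambda(K^\eps)=\lambda_0(K^\eps)$.

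\emph{Step 2: properties (4) and (5).} Let $n=3$. Denote by $\rho$ the distance from the axis, and by $\nu_\rho$ the corresponding component of the outer normal. The quantity $\rho\nu_\rho-H\rho^2/2$ is constant on each piece of constant mean curvature. It vanishes on the two outer pieces, which meet the axis, so they are spherical caps. Since the normal is continuous and $H$ is smaller on the inner piece, the constant is positive there. By Delaunay's classification, this piece belongs to an unduloid. The body is prolate because $u(1)>0>u(0)$.

Let $n=4$. The orbit that separates the two pieces is a torus. The form $\Pi_2w$ is a nonzero multiple of $z$, so it has two double eigenvalues. For a body of revolution it would have a triple one.

\emph{Step 3: property (3).} Let $\alpha(\eps)=\lambda_0(K^\eps)$. By Proposition \ref{conv}, \eqref{taylor} and \eqref{uq},
$$
\alpha(\eps)=(nq_n+o(1))\,\eps,\qquad\delta(K^\eps)=(q_n/2+o(1))\,\eps^2 .
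$$
The function $\alpha(\eps)$ is continuous for small $\eps>0$, since limits of solutions of \eqref{Jeps} are solutions, and these are unique up to isometries. For each small $\alpha$ we can therefore choose $\eps\le C\alpha$ with $\alpha(\eps)=\alpha$. We set $K_\alpha=K^\eps$, and (3) follows.

\emph{Step 4: properties (1) and (2).} Let $E$ be as in (1) or (2), with $\delta(E)\le\delta(K_\alpha)$, and let $F$ be given by Lemma \ref{regularize}. In case (1) we have $\lambda_0(F)\ge\lambda(F)\ge\alpha-C\tau$. In case (2) we have $\lambda_0(F)\ge\alpha-C\tau\alpha_0/\alpha$. Since $\eps\le C\alpha$, in both cases
$$
J_\eps(F)\le J_\eps(K_\alpha)-\big(\tfrac12-C\alpha_0\big)\tau .
$$
Up to a translation and a dilation, $F$ is a competitor in \eqref{Jeps}. If $\alpha_0$ is small enough, it follows that $\tau=0$ and that a translate of $E$ solves \eqref{Jeps}. By Proposition \ref{unique}, $E=K_\alpha$ up to an isometry and a null set.
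\end{proof}

\section{Perspectives}

We close with three questions that are not settled here.
\begin{description}
\item[Higher dimensions] For $n=2,3,4$ the extremal function is invariant under $O(k)\times O(n-k)$ with $k=\lfloor n/2\rfloor$. We conjecture that this remains true for all $n$. Lemma \ref{signs} uses the explicit kernels \eqref{ker3} and \eqref{ker4}, and we have no substitute for it when $n\ge5$.
\item[Range of the asymmetry] The number $\alpha_0$ comes from a compactness argument and is not explicit. It would be useful to know up to which asymmetry the sets bounded by two caps and an unduloid remain optimal.
\item[The global constant] The number $c_3$ is not the infimum of $\delta/\lambda^2$ over all sets. Indeed $\mathcal T(u)<0$, so \eqref{taylor} shows that the ratio is less than $c_3$ for $E_{\eps u}$ when $\eps>0$ is small. Finding the global minimizers of $\delta/\lambda^2$ in $\R^3$, or those of $\delta/\lambda_0^2$ among convex bodies, is a natural next step.
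\end{description}

\end{document}
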